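# A Doubly Logarithmic Hidden Variable Rule for Bayesian Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much the metric entropy of a Bayesian network can grow when some of its nodes are summed out, if nothing is known about its conditional probability classes except their dimension. Existing bounds are logarithmic in the number of hidden states. We prove a bound that is doubly logarithmic in this number and remains valid for continuous hidden nodes, and we construct a net that attains it up to a constant factor. It follows that a net whose nodes have bounded conditional densities and total pseudo dimension $p$ can be learned agnostically, by a mixture, to within $\epsilon$ in Kullback-Leibler divergence from $\tilde O(p/\epsilon)$ examples, whatever is hidden.

**Keywords:** Bayesian networks, hidden variables, covering numbers, sample complexity

## 1. Introduction

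Dasgupta (1997) bounded the sample complexity of a fixed-structure Bayesian net in terms of the pseudo dimensions of its nodes. His hidden variable rule multiplies the bound by $\ln|X_H|$, where $X_H$ is the joint state space of the hidden nodes. This factor is linear in the number of hidden nodes and infinite if one of them is continuous, and the rule is the one step that he did not claim for continuous variables. We ask what the correct rule is.

There are three main results. Suppose that a net has $n$ adjustable nodes whose log losses lie in $[0,M]$, and that the doubling dimensions of their classes sum to $d$. First, under every distribution of the observables, the log losses of the net have an $\epsilon$-cover whose size has logarithm

$$O\left(d\ln\frac{2nM}{\epsilon}+dM\ln\Big(1+\frac{\kappa}{\epsilon}\Big)\right),\qquad \kappa=\min\{\ln|X_H|,\;nM\}.$$

The first term is the usual bound for a fully observed net, and the second is the price of hiding. Second, this price is attained up to a constant factor by a net whose adjustable nodes are noisy thresholds. Third, the factor $\ln|X_H|$ can be deleted from Dasgupta's $\tilde O$ bound on the sample complexity. If the learner may output a mixture of nets, his $\tilde O(n^2p\ln|X_H|/\epsilon^2)$ for total pseudo dimension $p$ falls to $\tilde O(p/\epsilon)$, which is optimal up to logarithmic factors.

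## 2. The cost of a hidden node

Hidden nodes are known to be cheap in two situations. The first is when every conditional probability can be rounded to a small finite set with uniformly small relative error, since relative errors survive summation. This handles explicit tables, as in the work of Abe and Warmuth (1992) on probabilistic automata, and for tables we claim no real improvement. It fails for a class as simple as thresholds on a real-valued hidden parent.

The second situation is when error is measured in total variation, which marginalization cannot increase. Brustle, Cai, and Daskalakis (2020) use this to learn nets with latent variables, and Fathollah Pour and Ashtiani (2022) use it to compose noisy function classes. Log loss under an arbitrary target is different. The target may concentrate on observations that are exponentially unlikely under every hypothesis, and their probabilities must be approximated multiplicatively.

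For general classes, the available method is to approximate each node at all hidden states at once. This costs a factor of $\ln|X_H|$, and the same logarithm appears in the multi-instance bounds of Sabato and Tishby (2012). For continuous nodes one can instead compare every posterior with a fixed measure, which costs a factor of $nM$. To our knowledge the resulting factor $\kappa$ has not been improved for general classes. A linear cost in the number of hidden steps is in fact unavoidable in a neighboring problem, where one function is iterated to produce a hidden sequence (Joshi et al., 2025). Our bound counts a function once for each node that uses it, so the two results are consistent.

Our proof draws on several earlier ideas. Haussler (1995) bounded a packing by learning a random member of it, and Haussler, Kearns, and Schapire (1994) related learning curves to information gain. A cancellation between the truth and a draw from its posterior underlies the analysis of posterior sampling by Russo and Van Roy (2014). We use such a cancellation to remove the unknown normalizing constants from the distribution of the hidden nodes.

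## 3. Nets with arbitrary hidden nodes

Fix a directed acyclic graph and write its instance space as $X=X_O\times X_H$, with observable part $x$ and hidden part $y$. The spaces may be any standard Borel spaces. Fix also a *reference net* on this graph.

We call $n$ of the nodes, hidden or not, *adjustable*. Adjustable node $i$ has a class $H_i$ of conditional densities with respect to its reference conditional distribution. The other nodes keep their reference distributions. For a finite-valued adjustable node we take the reference to be uniform, which gives Dasgupta's model up to scaling.

Let $\nu_x$ be the conditional distribution of $y$ given $x$ in the reference net. A hypothesis $h\in H=H_1\times\cdots\times H_n$ gives the observables the density

$$\psi(h)(x)=\int\prod_{i=1}^n h_i(x,y)\,\nu_x(dy)$$

with respect to their reference distribution.

Until Section 6.5 we assume that the functions in $H_i$ take values in $[\gamma c_i,c_i]$, for constants $c_i$ and $\gamma\le 1/e$. Put $M=\ln(1/\gamma)$ and $f_i=\ln(c_i/h_i)$. These functions form a class $F_i$ of maps from $X$ into $[0,M]$. For $f\in F=F_1\times\cdots\times F_n$ define

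$$S_f=f_1+\cdots+f_n,\qquad \ell_f(x)=-\ln\int e^{-S_f(x,y)}\,\nu_x(dy).\tag{1}$$

Then $\ell_f$ has range $[0,nM]$ and differs from $-\ln\psi(h)$ by a constant. Our object of study is $F^\psi=\{\ell_f:f\in F\}$. As above, $\kappa=\min\{\ln|X_H|,nM\}$.

EXAMPLE 1 A *noisy threshold* is a Boolean node $s$ whose input $u$ is a fixed real function of its parents. Its one parameter is a real number $z$, and it equals $\mathbf 1[u\le z]$ with probability $1/(1+\gamma)$. Thus $f_i=0$ when $s=\mathbf 1[u\le z]$, and $f_i=M$ otherwise. In the second case we say that the node is *violated*.

EXAMPLE 2 Our covering bound uses only the form (1), with an arbitrary probability kernel $\nu$. We may therefore let $y$ be a complete configuration of the net, let $x$ name an event of positive probability, and let $\nu_x$ be the reference distribution conditioned on that event. Up to a term that does not depend on $f$, the function $\ell_f(x)$ is then minus the log probability of the event. This covers censored data, and data in which the set of hidden nodes changes from one example to the next.

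## 4. A learning model

### 4.1. The goal

The learner receives independent examples from an arbitrary distribution $P$ on $X_O$. We write $P\phi$ for the expectation of $\phi$. The learner must output a density $\hat h$ such that, with probability at least $1-\delta$,

$$\sup_{h\in H}P\ln\frac{\psi(h)}{\hat h}\le\epsilon.$$

When the divergences are finite, this says that $d_{KL}(P,\hat h)\le\inf_h d_{KL}(P,\psi(h))+\epsilon$. We do not consider running time.

### 4.2. Learning from a cover

For a distribution $Q$ write $\|\phi\|_Q=Q|\phi|$. Let $\mathcal N(\epsilon,\Phi,Q)$ be the least size of a subset of $\Phi$ that comes within $\epsilon$ of every member of $\Phi$ in this norm. Two known results turn covers into learners.¹

LEMMA 1 Uniform convergence (Pollard, 1984; Haussler, 1992; see Dasgupta, 1997, Lemma 3). *Let $\Phi$ be a class of functions into $[0,B]$ with $\mathcal N(\epsilon/20,\Phi,Q)\le N$ for all $Q$. Given more than $128B^2\epsilon^{-2}\ln(4N/\delta)$ examples, with probability at least $1-\delta$ every function in $\Phi$ has empirical mean within $\epsilon$ of its true mean.*

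LEMMA 2 Mixing (van der Hoeven, Zhivotovskiy, & Cesa-Bianchi, 2023, Theorem 1 and Proposition 1, for log loss). *Let $G$ be a finite set of densities with $|\ln(g/g')|\le B$ for all $g,g'\in G$, where $B\ge1$. From $m$ examples one can form a mixture $\hat h$ of members of $G$ such that, for each fixed $g\in G$, with probability at least $1-\delta$,*

$$P\ln\frac{g}{\hat h}\le\frac{2\ln|G|+8B\ln(1/\delta)}{m}.$$

## 5. A basic information argument

Dasgupta's rule uses only the fact that $\ell_f(x)$ changes by no more than the largest change in $S_f(x,y)$. The same is true of $\min_yS_f(x,y)$, the loss of the most probable explanation, and for that loss his factor is correct.

EXAMPLE 3 Let $y$ be uniform on $\{0,\dots,2^b-1\}$, and let an observed root select $\beta\in\{1,\dots,b\}$. Write $y^\beta$ for $y$ with its $\beta$th bit set to 1. Take two noisy thresholds with inputs $y^\beta$ and $y^\beta+1$, give both the parameter $z\in\{0,\dots,2^b-1\}$, and suppose that they are observed to be 1 and 0. Then $S_f=0$ if $y^\beta=z$, and $S_f=M$ otherwise. Hence $\min_yS_f$ reveals bit $\beta$ of $z$. Two nodes thus realize all patterns in $\{0,M\}^b$ on $b=\log_2|X_H|$ observations.

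An improvement must therefore use something particular to summation, and we use the posterior distribution of the hidden nodes. Fix $P$, and let

$$\mu_f(dx,dy)=e^{\ell_f(x)-S_f(x,y)}\,\nu_x(dy)\,P(dx).$$

A draw from $\mu_f$ is a real observation whose hidden part has been filled in by hypothesis $f$. We call it a *completed example*. Define

$$\Delta(f,g)=\sum_{i=1}^n\|f_i-g_i\|_{\mu_f}.$$

LEMMA 3 Posterior distance. *For all $f,g\in F$,*

(a) *$P(\ell_g-\ell_f)_+\le\Delta(f,g)$, and so $\|\ell_f-\ell_g\|_P\le\Delta(f,g)+\Delta(g,f)$;*

(b) *$d_{KL}(\mu_f,\mu_g)\le\Delta(f,g)+P\ell_f-P\ell_g$.*

**Proof:** By Jensen's inequality,

$$\ell_g(x)-\ell_f(x)=-\ln\int e^{S_f-S_g}\,\mu_f(dy\mid x)\le\int|S_g-S_f|\,\mu_f(dy\mid x),$$

which gives (a). For (b), integrate $\ln(d\mu_f/d\mu_g)=S_g-S_f+\ell_f-\ell_g$ against $\mu_f$. ■

There is a circularity here. It is easy to approximate each $f_i$ under a known measure, but the measure $\mu_f$ depends on the hypothesis being described. We could describe $\mu_f$ by listing completed examples, but each may cost $\kappa$ nats.

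The next lemma shows that completed examples become cheap once the nodes are approximately known. Let $f$ be a random member of a finite subset of $F$, and let $W$ be any other random variable. A *replica* of $f$ given $W$ is a draw $g$ from the conditional distribution of $f$ given $W$, made conditionally independently of $f$. The triples $(f,g,W)$ and $(g,f,W)$ then have the same distribution. We write $I$ for mutual information, in nats.

LEMMA 4 Cost of completed examples. *Let $g$ be a replica of $f$ given $W$. Given $(f,g,W)$, let $Z$ consist of $t$ independent draws from $\mu_f$. Then*

$$I(f;\,g,Z\mid W)\le t\min\{\kappa,\ \mathbf E\,\Delta(f,g)\}.$$

**Proof:** Since $I(f;g\mid W)=0$, the left side equals $I(f;Z\mid W,g)$. A mixture minimizes the average divergence from its components. So this information is at most $t\,\mathbf E\,d_{KL}(\mu_f,Q)$ for any distribution $Q$ on $X$ that depends only on $(W,g)$.

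The choice $Q=P(dx)\nu_x(dy)$ gives $tnM$, because $\ell_f-S_f\le nM$. If $X_H$ is finite, the product of $P$ with the uniform distribution gives $t\ln|X_H|$. Finally, take $Q=\mu_g$ and apply Lemma 3(b). The hypotheses $f$ and $g$ have the same distribution, so $\mathbf E(P\ell_f-P\ell_g)=0$. ■

The plan is now to reveal $f$ in rounds of doubling size. After a round of $t$ completed examples, the error $\Delta$ will be $O(dM/t)$. The next $2t$ examples then cost only $O(dM)$ nats in all, however large the hidden space is.

## 6. Small covers for nets with hidden nodes

### 6.1. The doubling dimension

For a class $\Phi$ and a scale $\tau>0$, let $\mathbf{dim}(\Phi,\tau)$ be the least $d\ge1$ with the following property. For every finitely supported distribution $Q$ and every $r\ge\tau$, each subset of $\Phi$ of $\|\cdot\|_Q$-diameter at most $r$ can be split into at most $e^d$ parts of diameter at most $r/2$. This quantity does not increase when $\Phi$ shrinks or $\tau$ grows. Bshouty, Li, and Long (2009) discuss its use in learning.

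EXAMPLE 4 For a noisy threshold, the distance between the parameters $z$ and $z'$ is $M|Q(u\le z)-Q(u\le z')|$. The class embeds isometrically in the real line, so its dimension is 1 at every scale.

EXAMPLE 5 A $\tau/4$-cover splits the whole class into parts of diameter at most $\tau/2$. Hence

$$\mathbf{dim}(\Phi,\tau)\le\max\Big\{1,\ \sup_Q\ln\mathcal N(\tau/4,\Phi,Q)\Big\}.$$

Haussler (1995) showed that a class of functions into $[0,M]$ with pseudo dimension $p\ge1$ has $\mathcal N(\tau,\Phi,Q)\le e(p+1)(2eM/\tau)^p$ for $\tau\le M$. For such a class,

$$\mathbf{dim}(\Phi,\tau)=O\big(p\ln(2M/\tau)\big).\tag{2}$$

### 6.2. A single node

We need to know that functions which are close on a sample are close in truth. The lemma below is of a standard type (compare Zhivotovskiy & Hanneke, 2018), and we prove the form that we use.

LEMMA 5 Relative deviation. *Let $\Phi$ be a class of functions into $[0,M]$, and fix $f\in\Phi$. Let $\hat\mu$ be the empirical distribution of $t$ independent draws from $\mu$, and put*

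$$V=\sup_{g\in\Phi}\big(\|f-g\|_\mu-2\|f-g\|_{\hat\mu}\big).$$

*If $t\tau\ge M\,\mathbf{dim}(\Phi,\tau/8)$, then $\mathbf E\,e^{tV/(5M)}\le e^{8t\tau/M}$. In particular, $\mathbf EV\le40\tau$.*

**Proof:** Put $\lambda=1/(5M)$ and $\theta=t\tau/M$, so that $\theta\ge\mathbf{dim}(\Phi,\tau/8)\ge1$. Draw a second sample of size $t$. Let $a_s$ and $b_s$ be the values of $|f-g|$ at the $s$th points of the first and second samples. By Jensen's inequality,

$$\mathbf Ee^{\lambda tV}\le\mathbf E\exp\Big(\lambda\sup_g\sum_s(b_s-2a_s)\Big).$$

We may exchange the $s$th points of the two samples according to independent fair signs $\sigma_s$. Condition on the $2t$ points and let $Q$ be their empirical distribution. The sum becomes

$$R_g=Y_g-\frac t2\|f-g\|_Q,\qquad Y_g=\sum_s\Big(\frac32\sigma_s(b_s-a_s)-\frac14(a_s+b_s)\Big).$$

Since $(b_s-a_s)^2\le M(a_s+b_s)$ and $\frac98\lambda M\le\frac14$, the inequality $\cosh v\le e^{v^2/2}$ gives $\mathbf E_\sigma e^{\lambda Y_g}\le1$. Also $|Y_g-Y_{g'}|\le4t\|g-g'\|_Q$.

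If $\|f-g\|_Q\le\tau$, then $R_g\le\sum_s(a_s+b_s)\le2t\tau$. Every other $g$ lies in a shell $r/2<\|f-g\|_Q\le r$, with $r=2^j\tau$ and $j\ge1$. The shell has diameter at most $2r$, so six halvings split it into at most $e^{6\theta}$ parts of diameter at most $r/32$. Choose a representative $g'$ in each part. For $g$ in the same part,

$$R_g\le Y_{g'}+\frac{tr}8-\frac{tr}4=Y_{g'}-\frac{tr}8.$$

Summing over the parts and the shells,

$$\mathbf E_\sigma\exp\Big(\lambda\sup_gR_g\Big)\le e^{2\theta/5}+e^{6\theta}\sum_{j\ge1}e^{-2^j/40}\le6e^{6\theta}\le e^{8\theta}.$$

The bound on $\mathbf EV$ follows by Jensen's inequality. ■

### 6.3. The entire network

THEOREM 1 Hidden variable rule. *Let $0<\epsilon\le nM$, let $d_i=\mathbf{dim}(F_i,2^{-13}\epsilon/n)$, and let $d=d_1+\cdots+d_n$. For every distribution $P$ on $X_O$ there is a set $G\subseteq F$ with*

$$\ln|G|\le Cd\left(\ln\frac{2nM}{\epsilon}+M\ln\Big(1+\frac\kappa\epsilon\Big)\right),$$

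*where $C$ is an absolute constant, such that every $f\in F$ has some $g\in G$ with $\Delta(f,g)+\Delta(g,f)\le\epsilon$. In particular, $\mathcal N(\epsilon,F^\psi,P)\le|G|$.*

**Proof:** Call $A\subseteq F$ *separated* if $\Delta(f,g)+\Delta(g,f)>\epsilon$ for all distinct $f,g\in A$. It suffices to prove the stated bound for every finite separated set. A separated set of maximum size can then serve as $G$, and the last claim follows from Lemma 3(a).

Fix such a set $A$, let $A_i\subseteq F_i$ be its $i$th projection, and draw $f$ uniformly from $A$. Let $T$ be the power of two in $[336Md/\epsilon,\ 672Md/\epsilon)$, and define

$$\tau_i(t)=\frac{M(d_i+d/n)}{t},\qquad\text{so that}\qquad\sum_i\tau_i(t)=\frac{2Md}{t}.$$

For $t\le T$ we have $\tau_i(t)/8\ge2^{-13}\epsilon/n$. Therefore

$$\mathbf{dim}(A_i,\tau_i(t)/8)\le d_i\le t\,\tau_i(t)/M.\tag{3}$$

We build a growing transcript $W_t$ in rounds $t=1,2,4,\dots,T$, starting from an empty $W_{1/2}$. Let $g^t$ denote a replica of $f$ given $W_t$. Round $t$ appends the following items to $W_{t/2}$.

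- The replica $g^{t/2}$.
- A batch of $t$ fresh draws from $\mu_f$. Call their empirical distribution $\hat\mu$.
- If $t>d/n$, a message for each node $i$. Let $j_i$ be the least integer $j\ge0$ with $\|f_i-g_i^{t/2}\|_{\hat\mu}\le2^j\tau_i(t)$. By (3), the $\hat\mu$-ball in $A_i$ with center $g_i^{t/2}$ and radius $2^{j_i}\tau_i(t)$ splits into at most $e^{(j_i+1)d_i}$ parts of diameter at most $\tau_i(t)$. Use the first such partition in a fixed ordering. The message consists of $j_i$ and the part that contains $f_i$.

The analysis has three steps.

(a) *The replicas improve.* We claim that for $t=\frac12,1,2,\dots,T$ and every $i$,

$$\mathbf E\,\|f_i-g_i^t\|_{\mu_f}\le42\,\tau_i(t).\tag{4}$$

If $t\le d/n$, this is trivial, because $\tau_i(t)\ge M$. Otherwise the transcript names a part containing $f_i$. Since $(g^t,W_t)$ has the same distribution as $(f,W_t)$, this part almost surely contains $g_i^t$ as well. Hence $\|f_i-g_i^t\|_{\hat\mu}\le\tau_i(t)$.

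Conditionally on $f$, the batch is an independent sample from $\mu_f$, and by (3) Lemma 5 applies to $A_i$. The supremum $V$ in that lemma ranges over all of $A_i$, so it does not matter that $g_i^t$ depends on the batch. We get $\|f_i-g_i^t\|_{\mu_f}\le2\tau_i(t)+V$, and (4) follows. Summing over the nodes,

$$\mathbf E\,\Delta(f,g^t)\le84Md/t.\tag{5}$$

(b) *The transcript carries little information.* By Lemma 4, and by (5) for round $t/2$, the first two items of round $t$ add at most $\min\{t\kappa,168Md\}$ to the mutual information with $f$. Writing $t=2^{-j}T$, their total over all rounds is at most

$$168Md\sum_{j\ge0}\min\Big\{2^{-j}\frac{4\kappa}{\epsilon},\,1\Big\}=O\Big(Md\ln\Big(1+\frac\kappa\epsilon\Big)\Big).$$

Now consider the message for node $i$. By its definition, $j_i\le\|f_i-g_i^{t/2}\|_{\hat\mu}/\tau_i(t)$. Given $(f,g^{t/2})$, the batch is a sample from $\mu_f$. So (4) for round $t/2$ yields

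$$\mathbf Ej_i\le42\,\tau_i(t/2)/\tau_i(t)=84.$$

Encode $j_i$ in unary. Given the earlier items, the message then has entropy at most $\mathbf E(j_i+1)\cdot(\ln2+d_i)\le170d_i$. Messages are sent in at most $1+\log_2(Tn/d)=O(\ln(2nM/\epsilon))$ rounds. By the chain rule,

$$I(f;W_T)=O\left(d\ln\frac{2nM}\epsilon+dM\ln\Big(1+\frac\kappa\epsilon\Big)\right).\tag{6}$$

(c) *The transcript identifies $f$.* The pair $(f,g^T)$ is exchangeable, so (5) gives

$$\mathbf E\big[\Delta(f,g^T)+\Delta(g^T,f)\big]\le168Md/T\le\epsilon/2.$$

Since $A$ is separated, $g^T=f$ with probability at least $\frac12$. The replica depends on $f$ only through $W_T$, so Fano's inequality gives $\frac12\ln|A|\le I(f;W_T)+\ln2$. Together with (6), this is the required bound. ■

The same cover serves for inference about the hidden nodes. Adding Lemma 3(b) to its mirror image shows that $d_{KL}(\mu_f,\mu_g)+d_{KL}(\mu_g,\mu_f)\le\epsilon$ for the pair in the theorem.

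### 6.4. A net that attains the bound

One might suspect that the remaining logarithm of $\kappa$ comes only from the rounds in the proof. The following construction shows that it is real. As in lower bounds for neural nets (Koiran & Sontag, 1997), we read a parameter one digit at a time. The difficulty is that a threshold reveals a digit only when it is supplied with all the earlier digits, and one observation can consult it only once. We therefore store every digit at two places, arranged along the edges of a cube.

THEOREM 2 Lower bound. *Let $k=2^L$ with $L\ge1$, let $n$ be a multiple of $2k$, and let $\gamma\le(8L)^{-2}$. There is a net with $k$ hidden nodes, each having at most $\gamma^{-1/2}$ values, whose adjustable nodes are $n$ noisy thresholds, and there is a distribution $P$, such that*

$$\ln\mathcal N(M/16,F^\psi,P)\ge\frac{nM\log_2k}{64}.$$

In this net $d=n$ and $\kappa\le kM/2$. Theorem 1 gives $O(n\ln n+nM\ln k)$ at accuracy $M/16$, and also at any accuracy smaller by a fixed power of $k$. The two bounds agree up to a constant factor whenever $n\le k^M$, and in particular for $n=2k$.

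**Proof:** Let $q=2^b$ be the largest power of two not exceeding $\gamma^{-1/2}$. Since $\gamma^{-1/2}\ge8$, we have $b\ge M/2$. Assume first that $n=2k$.

*The hypotheses.* For each vertex $w$ of the cube $\{0,1\}^L$, the net has a hidden root $y_w$, uniform on $\{0,\dots,q-1\}$, and two observed noisy thresholds. Write $w\oplus i$ for $w$ with coordinate $i$ flipped. Label the edges of the cube arbitrarily with digits in $\{0,\dots,q-1\}$. Give both thresholds at $w$ the parameter $z_w\in[0,1)$ whose $L$ digits in base $q$ are the labels of the edges $\{w,w\oplus1\},\dots,\{w,w\oplus L\}$, in that order.

*The observations.* An observed root, with a fixed uniform distribution, selects a vertex $v$, a direction $j$ and a bit position $\beta\le b$. Let $U$ be the set of vertices that agree with $v$ in coordinates $j,\dots,L$. Put $j(v)=j$, and for any other $w\in U$ let $j(w)$ be the first coordinate in which $w$ differs from $v$.

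Declare the children of $w$ to be the vertices $w\oplus i$ with $i<j(w)$. These satisfy $j(w\oplus i)=i$. Each $w\ne v$ is a child of exactly one vertex, namely $w\oplus j(w)$, so $U$ is a tree rooted at $v$. The *guess* of $w$ is $y_w$ if $w\ne v$. The guess of $v$ is $y_v^\beta$, that is, $y_v$ with bit $\beta$ set to 1. The guess of $w$ is *correct* if it equals the label of $\{w,w\oplus j(w)\}$.

For $w\in U$, let $u_w\in[0,1)$ be the number whose $j(w)$ digits are the guesses of $w\oplus1,\dots,w\oplus(j(w)-1)$ and then of $w$. The two thresholds at $w$ receive the inputs $u_w$ and $u_w+q^{-j(w)}$. For $w\notin U$ they receive the inputs 0 and 1.

We consider the observation in which the two thresholds at every vertex read 1 and 0. No threshold outside $U$ is then violated. At $w\in U$, neither is violated if $u_w$ is a prefix of $z_w$, and exactly one is violated otherwise. Thus $e^{-S_f}$ is a product of weights, one for each $w\in U$. The weight is 1 if $w$ and all its children guess correctly, and $\gamma$ otherwise.

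*Summing out the hidden nodes.* For $w\ne v$, let $B_w$ be the product of the weights in the subtree of $w$, summed over the hidden values in that subtree. Let $\rho_w$ be the fraction of this sum in which $w$ guesses correctly. For every $w\in U$, let $\pi_w$ be the product of $\rho_c$ over the children $c$ of $w$. For $w\ne v$,

$$B_w=\big(q\gamma+(1-\gamma)\pi_w\big)\prod_cB_c,\qquad\rho_w=\frac{\gamma+(1-\gamma)\pi_w}{q\gamma+(1-\gamma)\pi_w}.$$

By induction from the leaves, these numbers do not depend on the labels. The same induction gives $\pi_w\ge\frac12$ for all $w\in U$. Indeed, $\pi_c\ge\frac12$ implies $1-\rho_c\le4q\gamma\le4\sqrt\gamma\le1/(2L)$, and $w$ has fewer than $L$ children.

Let $\xi$ be bit $\beta$ of the label of $\{v,v\oplus j\}$. Exactly $2\xi$ values of $y_v$ make the guess of $v$ correct. So the sum over the whole tree is

$$\big(q\gamma+2\xi(1-\gamma)\pi_v\big)\prod_cB_c.$$

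This depends on the labels only through $\xi$, and its two values have ratio at least $1+(1-\gamma)\gamma^{-1/2}\ge\gamma^{-1/2}$. The log loss of this observation therefore takes one of two values, at least $M/2$ apart, according to $\xi$.

*Counting.* For general $n$, use $n/(2k)$ cubes that share the hidden nodes, and let the selector also choose a cube. The thresholds of the other cubes receive the inputs 0 and 1. Each cube has $kL/2$ edges, so the labels contain $N=nLb/4\ge nML/8$ bits in all. Let $P$ be uniform on $N$ observations, one reading each bit.

A Hamming ball of radius $N/4$ contains at most a fraction $e^{-N/8}$ of $\{0,1\}^N$. We can thus choose at least $e^{N/8}$ labelings that differ pairwise in more than $N/4$ bits. Their log losses are more than $M/8$ apart in $\|\cdot\|_P$, so no ball of radius $M/16$ contains two of them. ■

### 6.5. Sample complexity

We now drop the lower bound on the conditional densities and keep only an upper bound $\Gamma\ge1$. This holds automatically if each adjustable node has at most $\Gamma$ values. For Boolean adjustable nodes, the following theorem therefore assumes nothing beyond finite pseudo dimension.

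THEOREM 3 Learning with hidden nodes. *Let each $H_i$ consist of conditional densities bounded by $\Gamma$ and have pseudo dimension at most $p_i$, where $p_i\ge1$. Let $p=p_1+\cdots+p_n$, let $0<\epsilon\le1$ and $0<\delta\le\frac12$, and put $\Lambda=\ln(4n\Gamma/\epsilon)$. Shift each $h_i$ to $(1-\eta)h_i+\eta$, where $\eta=\epsilon/(4n)$. Whatever the hidden nodes are, the goal of Section 4.1 is met*

(a) *by maximum likelihood over the shifted nets, from*

$$O\left(\frac{n^2\Lambda^2}{\epsilon^2}\Big(p\Lambda^3+\ln\frac1\delta\Big)\right)\ \text{examples;}$$

(b) *by a mixture of shifted nets, from*

$$O\left(\frac{p\Lambda^3+n\Lambda\ln(1/\delta)}{\epsilon}\right)\ \text{examples.}$$

**Proof:** Shifting multiplies $\psi(h)$ by at least $(1-\eta)^n\ge e^{-\epsilon/2}$. It is therefore enough to come within $\epsilon/2$ of the best shifted net. The shifted densities lie in $[\eta,\Gamma]$, so we may take $M=\Lambda$. Strictly monotone transformations preserve pseudo dimension, so (2) applies to the resulting classes $F_i$.

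Put $\alpha=\epsilon/200$ and apply Theorem 1 at accuracy $\alpha$. By (2) we have $d=O(p\Lambda)$, and so for every distribution the cover $G$ has $\ln|G|=O(p\Lambda^3)$. Part (a) follows from Lemma 1, with $B=nM$ and accuracy $\epsilon/4$.

For (b), draw two samples of size $m\ge Md/\alpha$. Construct $G$ for the empirical distribution $\hat P$ of the first sample. Then apply Lemma 2 to the nets in $G$, using the second sample.

For the analysis, fix $f\in F$ with $P\ell_f$ within $\alpha$ of its infimum. Let $\mu$ and $\mu'$ be the measures $\mu_f$ formed from $P$ and from $\hat P$, and put

$$U_i=\sup_{g_i\in F_i}\big(\|f_i-g_i\|_\mu-2\|f_i-g_i\|_{\mu'}\big).$$

Imagine that $f$ completes each example of the first sample. The result is an independent sample from $\mu$, and its empirical distribution has conditional mean $\mu'$ given the observations. So $U_i$ is at most the conditional expectation of the variable $V$ in Lemma 5. That lemma applies with $\tau_i=\alpha(d_i/d+1/n)$, and Jensen's inequality gives $\mathbf Ee^{mU_i/(5M)}\le e^{8m\tau_i/M}$. Since $\sum_i\tau_i=2\alpha$, Hölder's inequality yields

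$$\mathbf E\exp\Big(\frac{m}{5nM}\sum_iU_i\Big)\le\exp\Big(\frac{16m\alpha}{nM}\Big).$$

Hence $\sum_iU_i\le80\alpha+5nM\ln(2/\delta)/m$ with probability at least $1-\delta/2$.

By the choice of $G$, some $g\in G$ has $\sum_i\|f_i-g_i\|_{\mu'}\le\alpha$. By Lemma 3(a),

$$P(\ell_g-\ell_f)\le\sum_i\|f_i-g_i\|_\mu\le2\alpha+\sum_iU_i.$$

This $g$ is determined by the first sample, so Lemma 2 applies to it, with $B=nM$ and confidence parameter $\delta/2$. With probability at least $1-\delta$, the expected log loss of the mixture exceeds the infimum over shifted nets by at most

$$83\alpha+\frac{2\ln|G|+13nM\ln(2/\delta)}{m}.$$

This is at most $\epsilon/2$ for $m$ of the stated order. ■

At constant confidence, part (b) is optimal up to the factor $\Lambda^3$. A net of $n$ independent observed coins has $p=n$, and it needs $\Omega(n/\epsilon)$ examples by the standard application of Assouad's lemma.

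EXAMPLE 6 Let the hidden roots be real variables with arbitrary fixed distributions. Let the remaining nodes be Boolean logistic units, hidden or observed, with $p$ weights and biases in all. Each unit's conditional probability is a monotone function of a linear form in its parameters, so the pseudo dimensions sum to at most $p$. At constant confidence, $O(p\epsilon^{-1}\ln^3(2n/\epsilon))$ examples suffice. No bound on the weights, the depth or the tails of the hidden variables is needed.

## 7. Directions for further work

In terms of doubling dimension, Theorems 1 and 2 determine the price of hiding up to a constant factor when $\epsilon/M$ is at least an inverse power of the number of hidden nodes. We do not know whether the factor $M$ must continue to multiply $\ln(1/\epsilon)$ at much finer accuracies.

In terms of pseudo dimension, one logarithm remains open. At accuracy $M/16$, the worst-case metric entropy over all hidden spaces lies between the orders $pM\ln n$ and $pM\ln^2n$. The extra factor enters only through (2).

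Finally, the proof of Theorem 1 shows that a small cover exists but gives no efficient way to find one. Its rounds alternate between filling in the hidden nodes and refitting each node separately, much as stochastic versions of the EM algorithm do. It would be interesting to know whether Lemma 4 can be used to analyze such algorithms.

## Notes

1. In Lemmas 1 and 5 and in Theorem 3 we assume the usual measurability conditions, which hold for instance when the classes are countable. Theorem 1 needs only that the individual functions be measurable, since its proof works with finite subclasses.
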